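\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Regularity for Optimal Control of the Obstacle Problem:\\
Continuity in Two Dimensions and a Counterexample in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines whether optimal controls of the elliptic obstacle problem are continuous. We consider the Laplacian in two and three dimensions, an unconstrained distributed control, a quadratic tracking cost, a $C^2$ obstacle and an $L^2$ desired state. Every locally optimal state is $C^{1,1}$ in the interior. In two dimensions every locally optimal control is continuous, and in three dimensions it is continuous outside countably many Lipschitz curves. No assumption is made on the free boundary. Discontinuities do occur in three dimensions: we find an obstacle and a desired state on the unit ball, both polynomials of degree four, for which the unique global optimal control is discontinuous and belongs to no $W^{1,p}$ with $p>2$. The contact set forms a Lebesgue spine. The same construction shows that the planar $C^2$ theorem of Caffarelli and Friedman for the biharmonic obstacle problem fails in three dimensions.
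\end{abstract}

\section{Introduction}\label{sec:intro}

Models of contact, filtration and optimal stopping all lead to the obstacle problem, and its optimal control is the standard test case for optimization with variational inequality constraints. Any error analysis for such a problem starts from the regularity of its solutions, which is the subject here.

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\widehat\Omega\subseteq\Omega$ be open. With $u$ the state and $z\in L^2(\Omega)$ the control, we study
\begin{equation}\label{A}\tag{$A$}
\begin{cases}
\min\ \Big\{J(u,z):=\frac12\|u-u_d\|_{L^2(\widehat\Omega)}^2+\frac\nu2\|z\|_{L^2(\Omega)}^2\Big\},\\[2pt]
\text{subject to }\ a(u,v-u)\ge (z,v-u)\quad\forall\, v\in\cK,\\[2pt]
\text{and }\ u\in\cK:=\{v\in H^1_0(\Omega): v\ge g\text{ a.e. in }\Omega\}.
\end{cases}
\end{equation}
Here $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$, and $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product. Our standing assumptions are
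\begin{equation}\label{data}
\nu>0,\qquad u_d\in L^2(\widehat\Omega),\qquad g\in C^2(\overline\Omega),\qquad g\le0\ \text{ on }\partial\Omega .
\end{equation}
The set $\Lambda:=\{x\in\Omega:u(x)=g(x)\}$ is called the contact set.

Problem \eqref{A} is nonsmooth and in general nonconvex. Mignot \cite{Mignot} and Mignot and Puel \cite{MP} derived its strong stationarity conditions, which imply $z\in H^1_0(\Omega)$. Bounds in $L^\infty$ for the adjoint state, and hence for the control, are also known, see for instance \cite{KW}. Sufficient optimality conditions are developed in \cite{KW,CW,ADH}. The finite element analysis of \cite{MT} and the discontinuous Galerkin analysis of Antil, Khandelwal and Rakhimov \cite{AKR} work with $u\in W^{2,p}$ for finite $p$. As \cite{AKR} points out, the pointwise theory of Nitsche \cite{Nitsche} asks for $W^{2,\infty}$. It is therefore natural to ask whether optimal states have bounded second derivatives, and whether optimal controls are more regular than $H^1\cap L^\infty$, at least for smooth data.

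The closest results concern convex problems. For pointwise state constraints, Casas, Mateos and Vexler \cite{CMV} proved that the control lies in $H^1_0\cap L^\infty$. Such a problem is a fourth order obstacle problem for the state, and \eqref{A} reduces to one when $g$ is subharmonic \cite{CW}. For the biharmonic obstacle problem, Frehse \cite{Frehse71,Frehse73} proved interior $H^3$ and $C^{1,1}$ regularity. Caffarelli and Friedman \cite{CF} proved $C^2$ regularity in two dimensions. We refer to \cite{Aleksanyan} for later work on the free boundary. We know of no earlier proof or counterexample for $C^2$ regularity in three dimensions.

From \cite{Frehse73,CF} we take the representation by biharmonic potentials. From \cite{CF} we also take the idea that a degenerate Hessian at a contact point can rule out a jump of the Laplacian. Their theorems do not cover \eqref{A}, where the singular part of $\Delta z$ can have both signs and the state equation contains the reaction force of the obstacle. The main contributions are the following.

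\smallskip\noindent
$\bullet$ Under \eqref{data}, every locally optimal state belongs to $C^{1,1}_{\rm loc}(\Omega)$ (Theorem \ref{thm:state}).

\smallskip\noindent
$\bullet$ Under \eqref{data}, every locally optimal control is continuous on $\overline\Omega$ if $d=2$. If $d=3$, it can be discontinuous only at contact points where the Hessian of $u-g$ has rank two, and these lie on countably many Lipschitz curves (Theorem \ref{thm:control}). We need neither strict complementarity, nor quadratic growth, nor a sign of $\Delta g$.

\smallskip\noindent
$\bullet$ On the unit ball of $\R^3$ and for every $\nu>0$, there are quartic polynomials $g$ and $u_d$ for which the optimal control is discontinuous and lies in no $W^{1,p}$, $p>2$ (Theorem \ref{thm:example}). This control is the unique global minimizer and satisfies quadratic growth. Thus $H^1\cap L^\infty$ is sharp in three dimensions even for polynomial data. No piecewise polynomial method on simplicial meshes can converge to this control in the maximum norm (Corollary \ref{cor:fem}).

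\smallskip\noindent
$\bullet$ The biharmonic obstacle problem on the unit ball of $\R^3$ has, for a quartic polynomial obstacle, a solution that is not $C^2$ (Corollary \ref{cor:plate}). Hence Frehse's $C^{1,1}$ regularity is optimal in three dimensions.

\smallskip
The article is organized as follows. Section \ref{sec:prelim} collects facts on the obstacle problem and on potentials. Section \ref{sec:stat} recalls the strong stationarity conditions and uses them to define the control at every point. The regularity theorems are proved in Section \ref{sec:reg}. The counterexample is constructed in Section \ref{sec:ex}, which depends only on Section \ref{sec:prelim}. Section \ref{sec:concl} contains conclusions and open questions.

\section{Preliminaries and regularity results}\label{sec:prelim}

We write $t^\pm=\max\{\pm t,0\}$, $B_r(x)$ for open balls, $B_r=B_r(0)$, and $\chi_E$ for characteristic functions. Part (a) of the next result contains the Lewy--Stampacchia inequality \cite[Chapters 4 and 5]{Rodrigues}. For part (b), see \cite{BK,Caffarelli}.

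\begin{theorem}[Regularity of the obstacle problem]\label{thm:classical}
The following holds:
\begin{enumerate}[(a)]
\item Let $v$ solve the obstacle problem in a bounded Lipschitz domain $D$ with load $h\in L^2(D)$ and obstacle $\psi\in H^1(D)$. Suppose that $-\Delta\psi\le k$ in distributions for some $k\in L^2(D)$. Then $-\Delta v=h+\xi$, where $0\le\xi\le(k-h)^+$ and $\xi=0$ a.e. in $\{v>\psi\}$. Moreover, $v$ is the least supersolution above $\psi$ with its boundary values.
\item Let $v$ be continuous and superharmonic in a ball $B$, and let $\psi\in C^{1,1}_{\rm loc}(B)$. If $v\ge\psi$ and $v$ is harmonic in $\{v>\psi\}$, then $v\in C^{1,1}_{\rm loc}(B)$.
\end{enumerate}
\end{theorem}

Let $u=S(z)$ be the state of $z\in L^2(\Omega)$, and let $F(z):=J(S(z),z)$. Local optimality refers to $F$ and the topology of $L^2(\Omega)$. Set $w:=u-g$ and $f:=-\Delta g$. Then $u=S(z)$ if and only if $u\in H^1_0(\Omega)$ and, for some $\zeta\in L^2(\Omega)$,
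\begin{equation}\label{comp}
-\Delta u=z+\zeta,\qquad w\ge0,\qquad \zeta\ge0,\qquad \zeta w=0 .
\end{equation}
In this case $\zeta\le(f-z)^+$ and $u\in H^2_{\rm loc}(\Omega)\subset C(\Omega)$.

For a finite, compactly supported measure $\mu\ge0$ on $\R^3$ and $\rho>0$, define
\[
U[\mu](x)=\int\frac{d\mu(y)}{4\pi|x-y|},\quad
U_\rho[\mu](x)=\int\frac{d\mu(y)}{4\pi\max\{|x-y|,\rho\}},\quad
\Psi[\mu](x)=\int\frac{|x-y|}{8\pi}\,d\mu(y).
\]
We omit $\mu$ when it is clear. We have $-\Delta U=\mu$ and $\Delta\Psi=U$. The function $U_\rho(x)$ is continuous in $(x,\rho)$ and increases to $U(x)$ as $\rho\downarrow0$.

Besides the Riesz decomposition, we use three classical facts \cite{AG}. First, $\sup_{\R^3}U=\sup_{\supp\mu}U$. Second, if $U$ is bounded, then $\mu$ gives no mass to points or lines. Third, every point is a Lebesgue point of a locally bounded subharmonic function, as follows from upper semicontinuity and the mean value inequality.

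For a two-dimensional subspace $\Pi\subset\R^3$, let
\[
D_\rho\varphi(x):=\frac1{2\pi\rho^2}\int_{\{e\in\Pi,\ |e|=1\}}\big(\varphi(x+\rho e)-\varphi(x)\big)\,de .
\]

\begin{lemma}\label{lem:pot}
Let $U=U[\mu]$ be bounded.
\begin{enumerate}[(a)]
\item The function $\Psi$ is $C^{1,1}$ and has a second order Taylor expansion at every point $x$. The coefficients are obtained by differentiating under the integral, and the Hessian lies between $0$ and $\frac12U(x)I$.
\item If $U$ is continuous in an open set, then $\Psi$ is $C^2$ there.
\item $\sum_{j\ge0}\mu(B_{2^j\rho}(x))/(2^j\rho)\le8\pi U_\rho(x)$.
\item $D_\rho\Psi(x)\ge U_\rho(x)/16$ for every $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi\ne0$ we have $0\le|\xi+e|-|\xi|-e\cdot\xi/|\xi|\le|e|^2/(2|\xi|)$, and the Hessian of $|\xi|$ is $(I-\xi\otimes\xi/|\xi|^2)/|\xi|$. Thus $\Psi$ is convex and semiconcave, and (a) follows by dominated convergence.

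For (b), multiply this Hessian by $\min\{1,|\xi|^2/\rho^2\}$. The resulting integral is continuous and differs from $D^2\Psi$ by at most $C(U-U_{2\rho})$. By Dini's theorem, this tends to zero locally uniformly where $U$ is continuous.

Part (c) follows by summing under the integral. For (d), consider the disc with center $x$ and radius $\rho$ parallel to $\Pi$. On it, the planar Laplacian of $|\cdot-y|$ is at least $1/|\cdot-y|\ge1/(2\max\{|x-y|,\rho\})$. Hence $D_\rho|\cdot-y|(x)\ge1/(8\max\{|x-y|,\rho\})$.
\end{proof}

\section{The strong stationarity conditions}\label{sec:stat}

In Sections \ref{sec:stat} and \ref{sec:reg}, $z$ is a locally optimal control and $u,w,\zeta$ are as in \eqref{comp}. Set
\[
\sigma:=\nu^{-1}(u_d-u)\chi_{\widehat\Omega},\qquad
\cM_u:=\{v\in H^1_0(\Omega): v\ge0\text{ q.e. on }\Lambda,\ (\zeta,v)=0\},
\]
where q.e. means outside a set of capacity zero. We state the conditions of \cite{Mignot,MP} with the adjoint state $-\nu z$ eliminated. For general obstacles, see also \cite[Theorem 2.8]{CW}.

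\begin{theorem}[Strong stationarity conditions]\label{thm:stat}
The control satisfies $-z\in\cM_u$ and
\begin{equation}\label{stat}
a(z,v)\ge(\sigma,v)\qquad\forall\,v\in\cM_u .
\end{equation}
In particular, $z\le0$ q.e. on $\Lambda$, $z\zeta=0$ a.e., and $-\Delta z=\sigma$ in $\Omega\setminus\Lambda$.
\end{theorem}

\begin{lemma}\label{lem:sub}
We have $-\Delta z^\pm\le|\sigma|$ in $\Omega$. Moreover, if $O\subset\Omega$ is open, $k\in\R$, and $z\le k$ q.e. on $\Lambda\cap O$, then $-\Delta(z-k)^+\le|\sigma|$ in $O$.
\end{lemma}

\begin{proof}
Let $0\le\varphi\in C_c^\infty(O)$ and $T=\min\{(z-k)^+/\eta,1\}$ with $\eta>0$. The function $-\varphi T$ vanishes q.e. on $\Lambda$, so it belongs to $\cM_u$. Since $\nabla z\cdot\nabla T\ge0$, \eqref{stat} gives $\int T\,\nabla z\cdot\nabla\varphi\le(|\sigma|,\varphi)$. Letting $\eta\downarrow0$ proves the last assertion, and $k=0$ gives the one for $z^+$. For $z^-$, argue in the same way with $\varphi\min\{z^-/\eta,1\}$, which belongs to $\cM_u$ because $z\zeta=0$.
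\end{proof}

Let $Z\in H^1_0(\Omega)$ solve $-\Delta Z=|\sigma|$. As $d\le3$, it is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$ \cite[Theorem 8.30]{GT}. By Lemma \ref{lem:sub}, the functions $z^\pm-Z\in H^1_0(\Omega)$ are subharmonic, hence nonpositive. Passing to their upper semicontinuous representatives gives the next result.

\begin{proposition}\label{prop:rep}
The control has a representative for which every point of $\Omega$ is a Lebesgue point. It satisfies $|z|\le Z$, it is continuous in $\Omega\setminus\Lambda$, and $z^+$ and $z^-$ are upper semicontinuous. In particular, $z$ and $\zeta$ are bounded.
\end{proposition}

We always use this representative and extend it by zero to $\partial\Omega$. It is quasi-continuous, since it consists of Lebesgue values of an $H^1$ function.

\section{The Regularity Analysis}\label{sec:reg}

We treat the state first. We then use optimality, beyond Theorem \ref{thm:stat}, to show that $z^+$ is continuous. The last subsection deals with $z^-$.

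\subsection{Regularity of the state}

All potentials are taken in $\R^3$. When they are used for $d=2$, we regard functions on $\Omega$ as functions on $\Omega\times\R$ that do not depend on $x_3$. This preserves \eqref{comp}, subharmonicity and Lebesgue values.

Let $B$ be a ball with closure in $\Omega$, or in $\Omega\times\R$, and let $\mu_\pm\ge0$ be the restriction of $\Delta(z^\pm-Z)$ to $B$. The potentials $U[\mu_\pm]$ are bounded, by the Riesz decomposition of the bounded functions $z^\pm-Z$ in a slightly larger ball. The same decomposition gives, at every point of $B$,
\begin{equation}\label{rep}
z=h+U[\mu_-]-U[\mu_+],\qquad
w=H-\Psi[\mu_-]+\Psi[\mu_+]+U[\zeta\chi_B],
\end{equation}
where $h$ is harmonic. The second identity defines $H$. By \eqref{comp} we have $\Delta(H+g)=-h$, so $H\in C^2(B)$.

\begin{theorem}[Regularity of the state]\label{thm:state}
Under \eqref{data}, every locally optimal state belongs to $C^{1,1}_{\rm loc}(\Omega)$.
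\end{theorem}

\begin{proof}
By Lemma \ref{lem:pot}(a), $\psi:=-H+\Psi[\mu_-]-\Psi[\mu_+]$ belongs to $C^{1,1}_{\rm loc}(B)$. The function $U[\zeta\chi_B]=w+\psi$ is continuous and superharmonic, lies above $\psi$, and is harmonic where $w>0$. Theorem \ref{thm:classical}(b) shows that it is $C^{1,1}_{\rm loc}$. Hence so are $w$ and $u$.
\end{proof}

\begin{remark}
Suppose in addition that $\partial\Omega$ is $C^{2,\gamma}$ for some $\gamma>0$ and that $g<0$ on $\partial\Omega$. Then $\Lambda$ is compact, so near $\partial\Omega$ the control is $H^2$ and hence H\"older continuous. Schauder estimates and Theorem \ref{thm:state} give $u\in W^{2,\infty}(\Omega)$.
\end{remark}

\subsection{The sign of the control on the contact set}

Strong stationarity gives $z\le0$ only quasi-everywhere on $\Lambda$. This is not enough for continuity, since the exceptional set may contain the point under consideration. We remove the exceptional set by a comparison argument, which needs $d<4$.

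\begin{lemma}\label{lem:sign}
We have $z(x_0)\le0$ for every $x_0\in\Lambda$. Consequently, $z^+$ is continuous and $z$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Suppose that $x_0\in\Lambda$ and $z(x_0)=\alpha>0$. We lower the state near $x_0$, so that the obstacle carries part of the load. The proof takes place in dimension $d$.

\textbf{Step 1. A competitor.}
Fix $\varphi\in C_c^\infty(B_1)$ with $0\le\varphi\le1$ and $\varphi(0)=1$, and let $K=\|\Delta\varphi\|_\infty$. For $\tau\in(0,1)$ and small $r$, set
\[
B=B_r(x_0),\qquad \varphi_r(x)=\tau r^2\varphi\big((x-x_0)/r\big),\qquad \psi=(w-\varphi_r)^+ .
\]
The constants below do not depend on $r$ or $\tau$. Since $\Delta(w-\varphi_r)$ is bounded, $-\Delta\psi\le C$. Let $w_1$ solve the obstacle problem in $B$ with obstacle $\psi$, boundary values $w$ and load $z-f-K\tau$. The function $w$ is a supersolution above $\psi$, so Theorem \ref{thm:classical}(a) gives
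\[
\psi\le w_1\le w,\qquad -\Delta w_1=z-f-K\tau+\xi,\qquad 0\le\xi\le C,\qquad \xi(w_1-\psi)=0 .
\]
Thus $v:=w_1-w$ satisfies $-\varphi_r\le v\le0$ and vanishes on $\Lambda$. Extended by zero, it belongs to $H^2(\Omega)$. In $B$ define
\[
\zeta_1=\xi\chi_{\{w_1=0\}},\qquad z_1=z-K\tau+\xi\chi_{\{w_1>0\}},
\]
and let $(z_1,\zeta_1)=(z,\zeta)$ outside $B$. By \eqref{comp}, $S(z_1)=u+v$. Almost everywhere on $\{w_1=\psi>0\}$ we have $\zeta=0$ and $\Delta w_1=\Delta(w-\varphi_r)$, so that $\xi=K\tau+\Delta\varphi_r$. Therefore $|z_1-z|\le K\tau\chi_B$.

\textbf{Step 2. The new reaction force.}
Let $G_B$ be the Dirichlet Green operator of $B$, and let $\omega=v+\varphi_r-G_B\zeta_1$. This function is continuous and vanishes on $\partial B$. On $\{\omega>0\}$ we have $w_1>w-\varphi_r$, hence $\xi=\zeta_1$ and
\[
-\Delta\omega=-K\tau-\zeta-\Delta\varphi_r\le0 .
\]
So $\omega\le0$ by the maximum principle. Now $v(x_0)=0$, the Green function belongs to $L^{7/3}$ for $d\le3$, and $\zeta_1\le C$. H\"older's inequality gives
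\[
\tau r^2\le(G_B\zeta_1)(x_0)\le Cr^2\Big(r^{-d}\int_B\zeta_1\Big)^{4/7},
\qquad\text{that is,}\qquad \int_B\zeta_1\ge c\,\tau^{7/4}r^d .
\]

\textbf{Step 3. The cost.}
Both $v$ and $-v$ belong to $\cM_u$. By \eqref{stat} and $z\zeta=0$,
\[
(\sigma,v)=a(z,v)=(z,z_1-z)+\int_Bz\zeta_1 .
\]
Expanding the cost and using that $x_0$ is a Lebesgue point, we obtain
\begin{align*}
F(z_1)-F(z)&=-\nu\int_Bz\zeta_1+\frac12\|v\|_{L^2(\widehat\Omega)}^2+\frac\nu2\|z_1-z\|_{L^2(\Omega)}^2\\
&\le r^d\big(-c\,\nu\alpha\tau^{7/4}+C\tau^2+o(1)\big)\qquad\text{as }r\to0 .
\end{align*}
For a fixed small $\tau$, this is negative for all small $r$. Since $z_1\to z$ in $L^2(\Omega)$ as $r\to0$, this contradicts local optimality.

Thus $z^+$ vanishes on $\Lambda$. Being nonnegative and upper semicontinuous, it is continuous at every point of $\Lambda$. The remaining assertions follow from Proposition \ref{prop:rep}.
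\end{proof}

\subsection{Continuity of the control}

\begin{proposition}\label{prop:rank}
Let $x_0\in\Lambda$ and $z(x_0)<0$. Then there is a symmetric matrix $A\ge0$ such that
\begin{equation}\label{taylor}
w(x_0+x)=\tfrac12\,x\cdot Ax+o(|x|^2).
\end{equation}
If $\operatorname{rank}A\le1$, then $z$ is continuous at $x_0$.
\end{proposition}

\begin{proof}
Let $x_0=0$ and $z(0)=-2\alpha$. We work in $\R^3$, noting that the extra variable for $d=2$ does not change the rank. Let $0<\epsilon<\alpha/4$. The constants below depend only on $\alpha$ and $\|\zeta\|_\infty$.

\textbf{Step 1. Localization.}
Choose the ball $B$ in \eqref{rep} centered at $0$ and so small that $U:=U[\mu_-]$ satisfies $U(0)<\epsilon$. Write $\mu=\mu_-$ and $\Psi=\Psi[\mu]$. By Lemma \ref{lem:sign}, $U[\mu_+]$ is continuous in $B$. Hence $z-U$ is continuous in $B$, and $\Psi[\mu_+]\in C^2(B)$ by Lemma \ref{lem:pot}(b).

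Choose $B_R\subset B$ such that $z-U\le-\alpha$ in $B_R$. Since $z\zeta=0$, we have $\zeta\chi_{B_R}\le C\chi_E$, where $E:=\{U\ge\alpha\}$. After absorbing all $C^2$ terms into $H$, \eqref{rep} becomes
\begin{equation}\label{rep2}
w=H-\Psi+V\quad\text{in }B_R,\qquad H\in C^2(B_R),\qquad V:=U[\zeta\chi_{B_R}] .
\end{equation}

\textbf{Step 2. The reaction force is of higher order.}
We claim that
\begin{equation}\label{dens}
U_\rho(x)\le\frac\alpha4\quad\Longrightarrow\quad
\frac{|E\cap B_{2\rho}(x)|}{\rho^3}+\int_{E\setminus B_\rho(x)}\frac{dy}{|x-y|^3}\le C\,U_\rho(x)^2 .
\end{equation}
Let $t\ge\rho$. On $B_t(x)$, the part of $\mu$ outside $B_{2t}(x)$ has potential at most $2U_\rho(x)\le\alpha/2$. The potential of the remaining part has $L^2(B_t(x))$ norm at most $Ct^{1/2}\mu(B_{2t}(x))$. By Chebyshev's inequality,
\[
t^{-3}|E\cap B_t(x)|\le C\big(\mu(B_{2t}(x))/t\big)^2 .
\]
Summing over $t=2^j\rho$ and using Lemma \ref{lem:pot}(c) proves \eqref{dens}.

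The potential of $\chi_D$ is at most $C|D|^{2/3}$ for any bounded measurable set $D$. We use this for the part of $V$ generated in $B_{2\rho}(x)$, and we differentiate the other part twice. This gives
\begin{equation}\label{DV}
U_\rho(x)\le\frac\alpha4\quad\Longrightarrow\quad|D_\rho V(x)|\le C\,U_\rho(x)^{4/3}.
\end{equation}

\textbf{Step 3. The Taylor expansion.}
Letting $\rho\downarrow0$ in \eqref{dens} at $x=0$ gives $\int_E|y|^{-3}dy\le C\epsilon^2$. In particular, $E$ has density zero at $0$. Subtract from $|x-y|^{-1}$ its second order Taylor polynomial at $x=0$. The difference is bounded by $C|x|^3|y|^{-4}$ for $|y|>2|x|$, and by $|x-y|^{-1}+C|x|^2|y|^{-3}$ for $|y|\le2|x|$. Its integral over $E$ is therefore $o(|x|^2)$.

So $V$ has a second order expansion at $0$ with Hessian of size at most $C\epsilon^2$. By \eqref{rep2} and Lemma \ref{lem:pot}(a), $w$ has such an expansion too. Since $w\ge0=w(0)$, it has the form \eqref{taylor} with $A\ge0$. The matrix $A$ does not depend on $\epsilon$, and $|D^2H(0)-A|\le C\epsilon$.

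\textbf{Step 4. The potential is small at nearby contact points.}
Let $\operatorname{rank}A\le1$ and choose $\Pi\subset\ker A$. Take $\rho_0<R/2$ such that $|D^2H-A|\le C\epsilon$ in $B_{2\rho_0}$. For $x\in\Lambda\cap B_{\rho_0}$ and $\rho\le\rho_0$, we have $D_\rho H(x)\le C\epsilon$ and $D_\rho w(x)\ge0$. Now \eqref{rep2}, \eqref{DV} and Lemma \ref{lem:pot}(d) give
\[
U_\rho(x)\le C_1\epsilon+C_1U_\rho(x)^{4/3}\qquad\text{whenever }U_\rho(x)\le\alpha/4,
\]
with $C_1\ge1$. Let $\delta_0=\min\{\alpha/4,(2C_1)^{-3}\}$, and let $\epsilon$ be so small that $2C_1\epsilon<\delta_0$. Then $U_\rho(x)$ takes no value in $(2C_1\epsilon,\delta_0]$. It is continuous in $\rho$, and $U_{\rho_0}(x)\le2U(0)<2\epsilon$. Letting $\rho\downarrow0$, we conclude that $U\le2C_1\epsilon$ on $\Lambda\cap B_{\rho_0}$.

\textbf{Step 5. Conclusion.}
Since $z-U$ is continuous, $z\le k:=z(0)+3C_1\epsilon$ on $\Lambda$ near $0$. By Lemma \ref{lem:sub}, $(z-k)^+-Z$ is subharmonic near $0$. It coincides with its Lebesgue values, so it is upper semicontinuous. As $(z-k)^+(0)=0$, we get $\limsup_{x\to0}z(x)\le k$. Let $\epsilon\downarrow0$ and recall that $z$ is lower semicontinuous.
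\end{proof}

\begin{theorem}[Regularity of the control]\label{thm:control}
Assume \eqref{data}, and let $z$ be a locally optimal control of \eqref{A}.
\begin{enumerate}[(a)]
\item If $d=2$, then $z\in C(\overline\Omega)$.
\item If $d=3$, let $\Sigma$ be the set of $x_0\in\Lambda$ with $z(x_0)<0$ at which the matrix in \eqref{taylor} has rank two. Then $z$ is continuous at every point of $\overline\Omega\setminus\Sigma$, and $\Sigma$ is contained in a countable union of Lipschitz curves.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:rep} gives continuity at the points of $\partial\Omega$ and of $\Omega\setminus\Lambda$. It also gives continuity wherever $z=0$, because $z^+$ and $z^-$ are upper semicontinuous. By Lemma \ref{lem:sign}, it remains to consider $x_0\in\Lambda$ with $z(x_0)<0$.

If $\operatorname{rank}A\le1$, Proposition \ref{prop:rank} applies. If $\operatorname{rank}A=d$, then $x_0$ is isolated in $\Lambda$. A point has capacity zero, so $-\Delta z=\sigma$ in a full neighborhood of $x_0$, and $z$ is continuous there. The only case left is $d=3$ and $\operatorname{rank}A=2$.

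At such a point, \eqref{taylor} shows that $\dist(x-x_0,\ker A)=o(|x-x_0|)$ for $x\in\Lambda$. So there are an integer $m$ and a line $L$, taken from a fixed finite family, such that $\dist(x-x_0,L)\le\frac12|x-x_0|$ on $\Lambda\cap B_{1/m}(x_0)$. Split $\Sigma$ according to $(m,L)$, and then into pieces of diameter less than $1/m$. Each piece is a Lipschitz graph over a subset of $L$.
\end{proof}

\section{The Counterexample}\label{sec:ex}

In this section $\Omega=\widehat\Omega=B_1\subset\R^3$, and $x=(x',x_3)$ with $x'\in\R^2$. For $\ell>0$ and $s\in[0,1]$, define
\begin{equation}\label{P}
P_s(x)=|x'|^2+x_3^4+2(2s-1)\ell^2x_3^2+(1-5s)\ell^4,\qquad u_0(x)=10|x|^2-3|x|^4-7 .
\end{equation}

\begin{theorem}[A discontinuous optimal control]\label{thm:example}
Let $\nu>0$. For every sufficiently small $\ell>0$ there is $s\in(0,1]$ such that Problem \eqref{A} with
\[
g=u_0-P_s,\qquad u_d=u_0-360\nu
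\]
has a unique global solution $z$, and the following holds:
\begin{enumerate}[(a)]
\item $F(y)\ge F(z)+\frac\nu2\|y-z\|_{L^2(\Omega)}^2$ for all $y\in L^2(\Omega)$.
\item In every neighborhood of the origin, $z$ has essential oscillation at least $1$ and belongs to no $W^{1,p}$ with $p>2$. In particular, $z\notin H^{1+\epsilon}(\Omega)$ for every $\epsilon>0$.
\item The origin is a non-isolated contact point, and there is $c>0$ such that $|x'|\le\exp(-c/|x|^2)$ for all $x\in\Lambda\setminus\{0\}$.
\end{enumerate}
\end{theorem}

The idea is as follows. For small $s>0$, contact occurs near the two wells $x=(0,\pm\ell)$ of $P_s$. As $s$ grows, the two parts of the contact set approach each other along the $x_3$-axis. A line cannot carry a measure with bounded potential, so they have some thickness, and this forces the potential to be of order one on them. We show that they stay so thin that the potential at the origin is still small when they meet. The result is an exponential cusp, as in Lebesgue's example of an irregular boundary point \cite{AG}.

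\subsection{A fourth order obstacle problem}

Let $X$ be $H^2(\Omega)\cap H^1_0(\Omega)$ or $H^2_0(\Omega)$, let $\kappa\ge0$, and set $b(v,\varphi)=(\Delta v,\Delta\varphi)+\kappa(v,\varphi)$. Let $v=v_s$ be the unique solution of
\begin{equation}\label{plate}
\min\{b(v,v): v\in X,\ v\ge-P_s\}.
\end{equation}
In this section, $w=v+P_s$ and $\Lambda=\{w=0\}$. The constants $C$ and $c$ depend only on $\kappa$ and $X$. We refer to Appendix \ref{app} for the proof of the next lemma.

\begin{lemma}\label{lem:basic}
For small $\ell$ and all $s\in[0,1]$, the following holds:
\begin{enumerate}[(a)]
\item There is a measure $\mu\ge0$, supported in $\Lambda\subset B_{C\ell}$, with $b(v,\varphi)=\int\varphi\,d\mu$ for all $\varphi\in X$. We have $\|v\|_\infty+\mu(\Omega)\le C\ell^4$, and $\mu=0$ if and only if $s=0$. Both $v$ and $\mu$ are invariant under rotations about the $x_3$-axis and under $x_3\mapsto-x_3$.
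\item The map $s\mapsto v$ is continuous in $C(\overline\Omega)$, and $s\mapsto\mu$ is weak-$*$ continuous.
\item $w=H-\Psi[\mu]$, where $\|H-P_s\|_{C^4(B_{1/2})}\le C\ell^4$.
\item $U[\mu]\le5$ in $\R^3$.
\end{enumerate}
\end{lemma}

From now on $U=U[\mu]$ and $\Psi=\Psi[\mu]$. By (c), (d) and Lemma \ref{lem:pot}(a), $w$ is $C^{1,1}$ in $B_{1/2}$ and $\nabla w=0$ on $\Lambda$.

\begin{lemma}\label{lem:large}
If $x\in\Lambda$ and $r:=|x'|>0$, then $U(x)\ge U_r(x)\ge3/2$.
\end{lemma}

\begin{proof}
Let $\nabla'$ be the gradient in $x'$, and let $\hat x=(0,x_3)$. By symmetry, $\nabla'H$ and $\nabla'\Psi$ vanish at $\hat x$. The unit vectors in the directions $x-y$ and $\hat x-y$ differ by at most $2r/\max\{|x-y|,r\}$. Since $\nabla w(x)=0$,
\[
(2-C\ell^4)\,r\le|\nabla'H(x)|=|\nabla'\Psi(x)-\nabla'\Psi(\hat x)|\le r\,U_r(x). \qedhere
\]
\end{proof}

\subsection{Estimates for a thin contact set}

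Define
\[
M(t)=\mu(B_t),\qquad \Theta=\sup_{t>0}\frac{M(t)}{t^3},\qquad
\beta=\partial_{33}H(0)-\frac1{8\pi}\int\frac{|y'|^2}{|y|^3}\,d\mu(y).
\]
By Lemma \ref{lem:pot}(a), $\beta$ is the second derivative in the direction $e_3$ in the Taylor expansion of $w$ at $0$. Hence
\begin{equation}\label{betapos}
w(0)=0\quad\Longrightarrow\quad\beta\ge0 .
\end{equation}

\begin{lemma}\label{lem:thin}
Suppose that $U(0)\le\delta\le1/100$ and $\Theta<\infty$. Set $L(t)=\beta^++(1+\delta^2\Theta)t^2$.
\begin{enumerate}[(a)]
\item Every $x\in\Lambda$ satisfies $|x'|\le M(2|x|)\le8\pi\delta|x|$. In particular, $|x|\le2|x_3|$.
\item Let $0<\rho\le t\le1/6$. Then $\mu(B_{\rho/2}(x))\le C\rho L(t)$ for all $x\in\Lambda$ with $|x|\le t$, and $M(t)\le CtL(t)$.
\item Let $x=(x',t)\in\Lambda$ with $t>0$, and let $\bar x=(x',-t)$. Then
\begin{equation}\label{balance}
\Big|2\beta t+8t^3-\frac1{8\pi}\int_{B_{12t}}\theta\,d\mu\Big|\le C(\ell^4+\delta^2\Theta)t^3,
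\end{equation}
where $\theta(y)=\dfrac{t-y_3}{|x-y|}+\dfrac{t+y_3}{|\bar x-y|}\in[0,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. Proof of (a).}
We have $M(t)\le4\pi tU(0)\le4\pi\delta t$. If $r=|x'|>0$, split the integral in Lemma \ref{lem:large} at $|y|=2|x|$. This gives $3/2\le M(2|x|)/(4\pi r)+2U(0)$, and hence $r\le M(2|x|)$.

Since $M(2t)^2\le C\delta\Theta t^4$, we also obtain
\begin{equation}\label{moment}
\int\frac{|y'|^2}{|y|^5}\,d\mu\le C\delta\Theta\int\frac{d\mu}{|y|}\le C\delta^2\Theta .
\end{equation}

\textbf{Step 2. The far field.}
For $t\le1/6$, write $w=H^t-\Psi[\mu|_{B_{6t}}]$, where $H^t=H-\Psi[\mu|_{\R^3\setminus B_{6t}}]$. We claim that
\begin{equation}\label{far}
|\partial_{33}H^t(x)-\beta-12x_3^2|\le C(\ell^4+\delta^2\Theta)t^2
\qquad\text{if }|x_3|\le2t,\quad|x'|\le M(2t).
\end{equation}
Such points lie in $B_{3t}$. As $H-P_s$ is even, Lemma \ref{lem:basic}(c) gives
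\[
|\partial_{33}H(x)-\partial_{33}H(0)-12x_3^2|\le C\ell^4t^2 .
\]
Let $k(x,y):=\partial_{33}|x-y|=|x'-y'|^2|x-y|^{-3}$ and $m_\pm=|x\mp y|^{-3}$. For $|y|\ge6t$,
\[
k(x,y)+k(x,-y)-2k(0,y)=|x'|^2(m_++m_-)-2x'\cdot y'(m_+-m_-)+|y'|^2\big(m_++m_--2|y|^{-3}\big).
\]
The three expressions in parentheses are $O(|y|^{-3})$, $O(t|y|^{-4})$ and $O(t^2|y|^{-5})$. The measure $\mu$ is invariant under $y\mapsto-y$. By Young's inequality and \eqref{moment},
\begin{align*}
\Big|\int_{|y|\ge6t}\big(k(x,y)-k(0,y)\big)\,d\mu\Big|
&\le C\int_{|y|\ge6t}\Big(\frac{|x'|^2}{|y|^3}+\frac{t^2|y'|^2}{|y|^5}\Big)d\mu\\
&\le C\,\frac{M(2t)^2}{t^2}\,U(0)+C\delta^2\Theta t^2\le C\delta^2\Theta t^2 .
\end{align*}
Finally, \eqref{moment} gives $\int_{B_{6t}}k(0,y)\,d\mu\le C\delta^2\Theta t^2$. These three bounds prove \eqref{far}.

\textbf{Step 3. Proof of (b).}
Since $w(x)=0$, the second difference of $w$ at $x$ with step $\rho e_3$ is nonnegative. By (a), \eqref{far} applies on the segment from $x-\rho e_3$ to $x+\rho e_3$. Therefore
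\[
\int_{B_{6t}}\big(|x+\rho e_3-y|+|x-\rho e_3-y|-2|x-y|\big)\,d\mu(y)\le C\rho^2L(t).
\]
The integrand is nonnegative. On $B_{\rho/2}(x)$ it is at least $2\rho-2|x-y|\ge\rho$, which proves the first bound. For the second, cover $\Lambda\cap B_t$ by a bounded number of balls of radius $t/2$ centered in this set.

\textbf{Step 4. Proof of (c).}
Both $x$ and $\bar x$ belong to $\Lambda$, so $\partial_3w$ vanishes at both. Thus
\[
\int_{-t}^t\partial_{33}H^{2t}(x',\tau)\,d\tau=\frac1{8\pi}\int_{B_{12t}}\theta\,d\mu .
\]
We have $t\le C\ell$, and $|x'|\le M(4t)$ by (a). So \eqref{far}, with $2t$ in place of $t$, gives \eqref{balance}. The bounds on $\theta$ hold because $|\cdot-y|$ is convex and $1$-Lipschitz.
\end{proof}

The next lemma is the main estimate. Its constants do not depend on the width of the gap between the two parts of $\supp\mu$.

\begin{lemma}\label{lem:gap}
There is a constant $C_0$ such that, for all sufficiently small $\delta$ and $\ell$,
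\[
\mu\ne0,\quad 0\notin\supp\mu,\quad U(0)\le\delta
\qquad\Longrightarrow\qquad \Theta\le C_0\quad\text{and}\quad\beta<0 .
\]
\end{lemma}

\begin{proof}
Since $0\notin\supp\mu$, we have $\Theta<\infty$, and Lemma \ref{lem:thin} applies. By its part (a), $t_0:=\min\{|y_3|:y\in\supp\mu\}$ is positive. Choose $x=(x',t_0)\in\supp\mu$.

Let $y\in\supp\mu\cap B_{12t_0}$ with $y_3\ge t_0$ and $y\ne x$. Then $|x'-y'|\le C\delta t_0$ and
\[
\theta(y)\le1-\frac{y_3-t_0}{|x-y|}\le\frac{|x'-y'|^2}{|x-y|^2}.
\]
So $\theta(y)\le C\delta$ if $|x-y|\ge\sqrt\delta\,t_0$. The points with $y_3\le-t_0$ are treated by reflection, and $\supp\mu$ has no other points. Lemma \ref{lem:thin}(b) now gives
\[
\int_{B_{12t_0}}\theta\,d\mu\le C\delta M(12t_0)+C\mu\big(B_{\sqrt\delta\,t_0}(x)\big)\le C\sqrt\delta\,t_0L(t_0).
\]
Inserting this into \eqref{balance}, we find
\[
2\beta+8t_0^2\le C\sqrt\delta\,\beta^++C(\sqrt\delta+\ell^4+\delta^2\Theta)t_0^2 .
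\]
For small $\delta$ and $\ell$, it follows that
\begin{equation}\label{tip}
\beta\ge0\quad\Longrightarrow\quad\beta+6t_0^2\le C\delta^2\Theta t_0^2 .
\end{equation}
In particular, $\beta^+\le C\delta^2\Theta t_0^2$ whatever the sign of $\beta$.

By Lemma \ref{lem:thin}(b), $M(t)\le C(1+\delta^2\Theta)t^3$ for $t_0\le t\le1/6$. This also holds for $t<t_0$, where $M(t)=0$, and for $t>1/6$, where $M(t)\le C\ell^4$. Thus $\Theta\le C(1+\delta^2\Theta)$. As $\Theta$ is finite, $\Theta\le C_0$ for small $\delta$. If $\beta\ge0$, then \eqref{tip} would give $6\le CC_0\delta^2$, which is false for small $\delta$.
\end{proof}

\subsection{Closing the gap}

\begin{proposition}\label{prop:pinch}
For every sufficiently small $\ell$ there is $s\in(0,1]$ with the following properties:
\begin{enumerate}[(a)]
\item $U(0)\le1/4$, and the origin is a limit of contact points at which $U\ge3/2$.
\item $|x'|\le\exp(-c/|x|^2)$ for all $x\in\Lambda\setminus\{0\}$.
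\item For $p>2$, $U$ does not belong to $W^{1,p}$ in any neighborhood of the origin.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1. Choice of the constants.}
Fix $\delta\le1/100$ so small that, for all small $\ell$, Lemma \ref{lem:gap} holds and the right side of \eqref{balance} is at most $t^3$ when $\Theta\le C_0$. Since $\supp\mu\subset B_{C\ell}$, we may take $\ell$ so small that
\begin{equation}\label{improve}
\Theta\le C_0\quad\Longrightarrow\quad U(0)\le C\ell^2<\delta .
\end{equation}

\textbf{Step 2. Choice of $s$.}
Let
\[
I=\{s\in[0,1]: w(0)>0\text{ and }U(0)<\delta\}.
\]
For $s=0$ we have $\mu=0$ and $w(0)=\ell^4$, so $0\in I$. The set $I$ is relatively open by Lemma \ref{lem:basic}(b). Indeed, near a parameter in $I$ the measures vanish on a fixed ball around the origin, so $U(0)$ is continuous in $s$ there.

If $s\in I$ and $s>0$, then Lemma \ref{lem:gap} gives $\Theta\le C_0$ and $\beta<0$. In this case $|y'|\le8C_0|y|^3$ on $\Lambda$, and the definition of $\beta$ gives $\beta\ge4(2s-1)\ell^2-C\ell^4$. Hence $1\notin I$ for small $\ell$.

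From now on, let $s>0$ be the smallest element of $[0,1]\setminus I$.

\textbf{Step 3. Proof of (a).}
The bound $M(t)\le C_0t^3$ holds for all smaller parameters and passes to the weak-$*$ limit. So $\Theta\le C_0$, and $U(0)<\delta$ by \eqref{improve}. As $s\notin I$, we must have $w(0)=0$, and therefore $\beta\ge0$ by \eqref{betapos}. Since $\mu\neq0$, Lemma \ref{lem:gap} forces $0\in\supp\mu$.

The potential $U$ is bounded, so $\mu$ gives no mass to the $x_3$-axis. Hence there are points $x_j\in\supp\mu$ off the axis with $x_j\to0$. By Lemma \ref{lem:large}, $U(x_j)\ge3/2$.

\textbf{Step 4. Proof of (b).}
By symmetry and Lemma \ref{lem:thin}(a), we may assume that $t_j:=(x_j)_3>0$. From \eqref{balance},
\[
2\beta t_j+7t_j^3\le\frac{M(12t_j)}{4\pi}\le Ct_j^3 .
\]
Since $\beta\ge0$ and $t_j\to0$, this implies
\begin{equation}\label{lower}
\beta=0\qquad\text{and}\qquad M(12t_j)\ge t_j^3 .
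\end{equation}
Let $x\in\Lambda$ with $r=|x'|>0$, and let $t=|x|$. Lemma \ref{lem:thin}(b) now reads $\mu(B_\rho(x))\le C\rho t^2$ for $\rho\le t/2$. The part of $\mu$ outside $B_{t/2}(x)$ contributes at most $3U(0)$ to $U_r(x)$. A dyadic summation gives
\[
3/2\le U_r(x)\le3\delta+Ct^2\big(1+\log(t/r)\big).
\]
As $t\le C\ell$ is small, (b) follows.

\textbf{Step 5. Proof of (c).}
Let $\rho_j=\exp(-c/(12t_j)^2)$, so that $\rho_j\le t_j$ for large $j$. By (b), $\Lambda\cap B_{12t_j}$ lies in the cylinder $\{|x'|\le\rho_j,\ |x_3|\le12t_j\}$. Let $\varphi_j\ge0$ be smooth, equal to $1$ on this cylinder and supported in the doubled one, with $|\nabla\varphi_j|\le C/\rho_j$. If $\nabla U\in L^p(B_R)$ for some $R>0$ and $2<p<\infty$, then \eqref{lower} gives, for large $j$,
\[
t_j^3\le\int\varphi_j\,d\mu=\int\nabla U\cdot\nabla\varphi_j\,dx\le C\rho_j^{1-2/p}\|\nabla U\|_{L^p(B_R)} .
\]
The right side decays faster than any power of $t_j$, which is a contradiction.
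\end{proof}

\subsection{The optimal control}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Take $X=H^2(\Omega)\cap H^1_0(\Omega)$, $\kappa=1/\nu$, and $s$ from Proposition \ref{prop:pinch}. We have $\Delta u_0=60(1-|x|^2)$ and $\Delta^2u_0=-360$. On $\partial\Omega$ we have $u_0=\Delta u_0=0$ and $g=-P_s<0$. Set
\[
u=u_0+v,\qquad z=-\Delta u .
\]
Then $u-g=w\ge0$, so $u=S(z)$ with $\zeta=0$, and the contact set is $\Lambda$.

We first check that $z\le0$. Let $G$ be the Dirichlet Green operator of $\Omega$. By Lemma \ref{lem:basic}(a), $-\Delta v=G(\mu-\kappa v)$, so
\[
z=-60(1-|x|^2)+G\mu-\kappa Gv .
\]
Here $|Gv|\le C\ell^4(1-|x|^2)$ and $G\mu\le U\le5$. For $|x|\ge1/2$ we also have $G\mu\le C\ell^4(1-|x|^2)$. Thus $z\le0$ for small $\ell$.

Let $y\in L^2(\Omega)$ have multiplier $\zeta_y$ in \eqref{comp}, and let $e=S(y)-u$. Then $e\in X$, $e\ge0$ on $\Lambda$, and $-\Delta e=y-z+\zeta_y$. The choice of $u_d$ gives $(u_0-u_d,e)+\nu(\Delta u_0,\Delta e)=0$. Adding the identity $\nu b(v,e)=\nu\int e\,d\mu$, we obtain
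\[
(u-u_d,e)+\nu(z,y-z)=\nu\int e\,d\mu-\nu(z,\zeta_y)\ge0 .
\]
As in the sufficient conditions of \cite{KW,CW,ADH}, expanding the cost now yields (a), and with it uniqueness.

In $B_{1/2}$, the function $z-U=-\Delta u_0-\Delta(H-P_s)$ is $C^2$. The set $\{U>5/4\}$ is open and accumulates at the origin, which is a Lebesgue point with $U(0)\le1/4$. So (b) and (c) follow from Proposition \ref{prop:pinch} and the Sobolev embedding theorem.
\end{proof}

\begin{corollary}[No convergence in the maximum norm]\label{cor:fem}
Let $z$ be the control of Theorem \ref{thm:example}, and let $\mathcal T_h$ be a finite simplicial mesh of a neighborhood $\Omega_h\subset\Omega$ of the origin. If $z_h$ is a polynomial on each element, with or without continuity across faces, then $\|z-z_h\|_{L^\infty(\Omega_h)}\ge1/2$.
\end{corollary}

\begin{proof}
The open set $\{U>5/4\}$ meets the interior of some element $T$ arbitrarily close to the origin. This simplex has positive density at the origin, which is a Lebesgue point of $U$. Hence $z$ has essential oscillation at least $1$ on $T\cap B_r$ for every $r>0$. The oscillation of $z_h|_T$ on $T\cap B_r$ tends to zero with $r$.
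\end{proof}

\begin{corollary}[The biharmonic obstacle problem]\label{cor:plate}
There is a polynomial $\psi$ of degree four on $\R^3$, negative on $\partial B_1$, such that the minimizer of $\int_{B_1}|\Delta v|^2dx$ over $\{v\in H^2_0(B_1):v\ge\psi\}$ is not $C^2$ in any neighborhood of the origin. Nor does it belong to $W^{3,p}$ there for any $p>2$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:pinch} with $X=H^2_0(B_1)$ and $\kappa=0$, and take $\psi=-P_s$. By Lemma \ref{lem:basic}(c), $\Delta v+U$ is $C^2$ near the origin.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Problem \eqref{A} under \eqref{data}, locally optimal states are $C^{1,1}$ in the interior, and locally optimal controls are continuous in two dimensions. In three dimensions, continuity can fail only on countably many Lipschitz curves, and it does fail for some polynomial data. An error analysis for general three-dimensional data therefore cannot take continuity or $H^{1+\epsilon}$ regularity of the control for granted, even under quadratic growth.

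Several questions remain. The planar proof gives no modulus of continuity. The parameter $s$ in the counterexample is not explicit and marks the closing of a gap in the contact set, so controls may still be continuous for generic data. Control constraints and boundary controls are not covered.

\appendix
\section{Proof}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Fix $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$ and $\phi=1$ on $B_{1/4}$. From \eqref{P},
\begin{equation}\label{Plow}
P_s\ge|x'|^2+\tfrac12x_3^4-6\ell^4 .
\end{equation}
For small $\ell$, we thus have $P_s\ge c>0$ on $\overline\Omega\setminus B_{1/4}$.

(a) The function $6\ell^4\phi$ is admissible in \eqref{plate}, and $b$ is coercive on $X$. So the minimizer exists and is unique, and $\|v\|_\infty\le C\|v\|_{H^2(\Omega)}\le C\ell^4$. By \eqref{Plow}, $\Lambda\subset B_{C\ell}$. The functional $b(v,\cdot)$ is nonnegative on nonnegative functions, and it vanishes on functions that are zero near $\Lambda$. It is therefore given by a measure $\mu\ge0$ on $\Lambda$, with $\mu(\Omega)=b(v,\phi)\le C\ell^4$.

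The symmetries follow from uniqueness. We have $\mu=0$ if and only if $v=0$, that is, if and only if $P_s\ge0$. Now $P_0=|x'|^2+(x_3^2-\ell^2)^2$, while $P_s(\ell e_3)=-s\ell^4$.

(b) Let $s_n\to s$. Every weak limit point of $v_{s_n}$ in $X$ is admissible for $s$. Conversely, $v_s+C|s_n-s|\phi$ is admissible for $s_n$. So every weak limit point solves \eqref{plate}, and $v_{s_n}\rightharpoonup v_s$ in $X$. This gives uniform convergence of $v_{s_n}$ and, by (a), weak-$*$ convergence of the measures.

(c) The function $R:=v+\Psi[\mu]$ satisfies $\Delta^2R=-\kappa v$ in $\Omega$ and $\|R\|_{L^\infty(\Omega)}\le C\ell^4$. Moreover, $\|v\|_{C^{0,1/2}(\overline\Omega)}\le C\ell^4$ by the Sobolev embedding. Interior Schauder estimates give $\|R\|_{C^4(B_{1/2})}\le C\ell^4$. Set $H=P_s+R$.

(d) Let $x\in\Lambda$. The mean of $|\cdot-y|-|x-y|$ over $\partial B_\rho(x)$ is nonnegative. After division by $\rho^2$, it tends to $1/(3|x-y|)\in(0,\infty]$ as $\rho\to0$. The mean of $w-w(x)$ is also nonnegative. Fatou's lemma therefore gives $U(x)\le\Delta H(x)\le4+C\ell^2\le5$. This bound holds on $\supp\mu$, and hence in all of $\R^3$.
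\end{proof}

\begin{thebibliography}{99}

\bibitem{ADH} A. Ahmad Ali, K. Deckelnick, and M. Hinze, \emph{Global minima for optimal control of the obstacle problem}, ESAIM Control Optim. Calc. Var., 26 (2020); arXiv:1810.08556.

\bibitem{Aleksanyan} G. Aleksanyan, \emph{Regularity of the free boundary in the biharmonic obstacle problem}, Calc. Var. Partial Differential Equations, 58 (2019).

\bibitem{AKR} H. Antil, R. Khandelwal, and U. Rakhimov, \emph{A discontinuous Galerkin method for optimal control of the obstacle problem}, arXiv:2312.12582, 2023.

\bibitem{AG} D. H. Armitage and S. J. Gardiner, \emph{Classical Potential Theory}, Springer, London, 2001.

\bibitem{BK} H. Brezis and D. Kinderlehrer, \emph{The smoothness of solutions to nonlinear variational inequalities}, Indiana Univ. Math. J., 23 (1974), pp. 831--844.

\bibitem{Caffarelli} L. A. Caffarelli, \emph{The obstacle problem revisited}, J. Fourier Anal. Appl., 4 (1998), pp. 383--402.

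\bibitem{CF} L. A. Caffarelli and A. Friedman, \emph{The obstacle problem for the biharmonic operator}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151--184.

\bibitem{CMV} E. Casas, M. Mateos, and B. Vexler, \emph{New regularity results and improved error estimates for optimal control problems with state constraints}, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803--822.

\bibitem{CW} C. Christof and G. Wachsmuth, \emph{On second-order optimality conditions for optimal control problems governed by the obstacle problem}, Optimization, 70 (2021); arXiv:1906.09065.

\bibitem{Frehse71} J. Frehse, \emph{Zum Differenzierbarkeitsproblem bei Variationsungleichungen h\"oherer Ordnung}, Abh. Math. Sem. Univ. Hamburg, 36 (1971), pp. 140--149.

\bibitem{Frehse73} J. Frehse, \emph{On the regularity of the solution of the biharmonic variational inequality}, Manuscripta Math., 9 (1973), pp. 91--103.

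\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

\bibitem{KW} K. Kunisch and D. Wachsmuth, \emph{Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities}, ESAIM Control Optim. Calc. Var., 18 (2012), pp. 520--547.

\bibitem{MT} C. Meyer and O. Thoma, \emph{A priori finite element error analysis for optimal control of the obstacle problem}, SIAM J. Numer. Anal., 51 (2013), pp. 605--628.

\bibitem{Mignot} F. Mignot, \emph{Contr\^ole dans les in\'equations variationelles elliptiques}, J. Funct. Anal., 22 (1976), pp. 130--185.

\bibitem{MP} F. Mignot and J.-P. Puel, \emph{Optimal control in some variational inequalities}, SIAM J. Control Optim., 22 (1984), pp. 466--476.

\bibitem{Nitsche} J. Nitsche, \emph{$L_\infty$-convergence of finite element approximations}, in Mathematical Aspects of Finite Element Methods, Lecture Notes in Math. 606, Springer, Berlin, 1977, pp. 261--274.

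\bibitem{Rodrigues} J.-F. Rodrigues, \emph{Obstacle Problems in Mathematical Physics}, North-Holland, Amsterdam, 1987.

\end{thebibliography}
\end{document}
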